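# Cooperation at a Price: A Sharp Size Law for Multi-Target Robust Fitting of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-target adversarial training asks one classifier to withstand several adversaries. We study how large a model must be for this to be possible. The data are $n$ balanced samples from two Gaussian classes with identity covariance in $\mathbb R^d$. Robustness is measured on the training set, and the size of a model is the logarithm of the number of classifiers it can represent.

For every finite union of closed convex threat models, we bound the necessary size from both sides by one geometric quantity, the *escape energy*, evaluated at two scales. The number of adversaries enters only through a logarithmic margin. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ adversaries the bounds meet, including the leading constant. The size is
$$(1+o(1))\,nR^2,\qquad R^2=\max\{\epsilon_1\epsilon_\infty,\ \epsilon_2^2,\ \epsilon_1^2/d\},$$
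provided that $\epsilon_\infty$ is bounded, $\ln n+d/n\ll R^2\ll d$, and the class means are $o(R)$ apart. Thus the $\ell_1$ and $\ell_\infty$ budgets multiply. For these two adversaries alone, when also $\epsilon_1\ll d\epsilon_\infty$, we find all asymptotically attainable pairs of robust accuracies at each fraction of this size. A much smaller model must give up one adversary or do no better than a constant classifier.

## 1. Introduction

A classifier trained against one type of perturbation is usually vulnerable to others. The methods MAX, AVG [1] and MSD [2] therefore train against several adversaries together. Wang et al. [3] describe such training as a bargaining game among the adversaries. They observe that one player can take over the updates, call this *player domination*, and counter it by adapting the attack budgets.

Their game raises a question that comes before the choice of algorithm. Which outcomes can a given model deliver at all? If a model that handles each adversary can also handle their union, domination is a defect of training. Otherwise it may be forced, and we need to know the size at which cooperation becomes possible.

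For one Euclidean adversary, the law of robustness of Bubeck and Sellke [4] says that fitting noisy data at radius $\epsilon_2$ takes at least about $n\epsilon_2^2$ parameters, up to logarithms. Here each coordinate has unit variance. A union of threat models is not a norm ball, and we show that the costs of its members do not determine its cost.

We obtain the following results for two Gaussian classes, finite model classes and robust training accuracy.

- **A law for unions (Theorem 1).** The escape energy gives upper and lower bounds on the size needed against any finite family of closed convex adversaries. No symmetry is assumed.
- **A sharp threshold (Theorem 2).** In the regime stated in the abstract, the three standard adversaries cost $(1+o(1))nR^2$ nats. This can exceed the sum of their separate costs by a factor of nearly $\sqrt d$.
- **Many players (Theorem 3).** There are $K$ norm balls whose union costs $\binom K2$ times as much as any two of them.
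- **The bargaining set (Theorem 4).** In the same regime with $\epsilon_1\ll d\epsilon_\infty$, the limiting Pareto front of the $\ell_1$ and $\ell_\infty$ players below the threshold has exactly three points.
- **An explicit network (Theorem 5).** In the regime of Theorem 2 with $\epsilon_\infty\to0$, a ReLU network with binary weights, built in linear time, comes within a factor $2.2$ of the optimal size.

## 2. Related work

**Multi-target robustness.** Tramèr and Boneh [1] give distributions on which robustness to two perturbation types is mutually exclusive for every classifier. In our setting a large model satisfies all players on the training set, so the conflict is caused by size. Croce and Hein [5] compute the largest $\ell_p$ ball in the convex hull of an $\ell_1$ and an $\ell_\infty$ ball, and use it to certify piecewise affine classifiers. Our Lemma 4 is the analogous elementary fact for the Minkowski sum, which constrains arbitrary classifiers.

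**Laws of robustness.** The law was conjectured for two-layer networks by Bubeck, Li and Nagaraj [6], and proved for polynomially bounded weights in [4]. Later work treats other data distributions [7, 8], discontinuous classifiers [9] and two-layer networks with arbitrary weights [10]. Kumar, Luo and Sellke [11] bring mutual information into the parameter count. These are lower bounds for one norm, up to constants or logarithms. Robust memorization of worst-case data by ReLU networks is studied in [12, 13], also for one norm at a time. To our knowledge, the literature contains neither a size law for unions nor the sharp constant.

**Tools.** Deriving separation bounds from transport inequalities goes back to Marton [14], and Dohmatob [15] applied this to adversarial examples. Our constant comes from Fathi's symmetrized transport inequality [16], a form of the Blaschke–Santaló inequality. Our upper bound uses a martingale coupling from the solution of Talagrand's convexity problem by Hua, Song and Tudose [17]. We bound the mutual information of this coupling and turn it into a codebook by Shannon's random coding argument. Pairwise linear tests are then combined by a max–min rule, in the spirit of Goldenshluger, Juditsky and Nemirovski [18].

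## 3. Preliminaries

### 3.1. Problem formulation

We write $|\cdot|$ for the Euclidean norm, $B_p$ for the closed unit $\ell_p$ ball, and $G$ for a vector with law $\gamma=\mathcal N(0,I_d)$. Let $n=2m\ge4$ and fix $\theta\in\mathbb R^d$. The training set is
$$X_i=y_i\theta+G_i,\qquad y_1=\dots=y_m=+1,\quad y_{m+1}=\dots=y_n=-1,$$
where the $G_i$ are independent copies of $G$. The case $\theta=0$ corresponds to random labels. The case $\theta=(\mu,\dots,\mu)$ gives the Gaussian features of the data model in [3].

A threat model is a nonempty closed set $U\subset\mathbb R^d$. A Borel classifier $f:\mathbb R^d\to\{\pm1\}$ is *robust at sample $i$* if $f=y_i$ on all of $X_i+U$. Its robust accuracy $\operatorname{acc}_U(f)$ is the fraction of such samples. Measures are completed where necessary.

A *model* is a finite set $\mathcal F$ of classifiers, chosen before the data are drawn, and
$$\operatorname{size}(\mathcal F)=\ln\#\mathcal F .$$
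Any architecture with $N$ trainable weights of $b$ bits each has size at most $Nb\ln2$. The model *fits* $U$ if some $f\in\mathcal F$ has $\operatorname{acc}_U(f)=1$. In asymptotic statements $n\to\infty$, and other parameters may depend on $n$ unless declared fixed.

**Definition 1 (Threshold).** The threat model $U$ has *threshold* $T_n$ if some model of size at most $(1+o(1))T_n$ fits $U$ with probability $1-o(1)$, and every model that does so has size at least $(1-o(1))T_n$.

### 3.2. The bargaining game

There are $K$ players. Player $k$ has a nonempty closed convex set $U_k$ of perturbations, and $U=\bigcup_kU_k$. Thus $\operatorname{acc}_U$ is the overall robust accuracy used in [3].

The players in [3] bargain over a gradient direction. Here they bargain over the final classifier: the agreements are the members of $\mathcal F$, and the utility of player $k$ is $\operatorname{acc}_{U_k}(f)$. A restriction on these utilities applies to every training algorithm and every schedule of budgets.

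A positive sample $i$ and a negative sample $j$ can be perturbed to the same point exactly when $G_i-G_j$ lies in the *conflict set*
$$D=U-U-2\theta=\bigcup_{k,l}D_{kl},\qquad D_{kl}=U_l-U_k-2\theta .$$
The sets with $k\ne l$ arise because different players may attack the two classes.

## 4. Size analysis

We first treat arbitrary convex players and then evaluate the bounds. All proofs are in the appendices.

### 4.1. A law for arbitrary players

Write $V\preceq W$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(W)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. By Jensen's inequality, every conditional expectation $V$ of $W$ satisfies $V\preceq W$.

**Definition 2 (Escape energy).** For $t>0$ and a Borel set $D$, let
$$\mathcal E_t(D)=\inf\left\{\frac{\mathbb E|V|^2}{\mathbb P(V\notin D)}\ :\ V\preceq tG,\ \ \mathbb P(V\notin D)\ge\frac1n\right\},$$
with $\inf\emptyset=\infty$.

This is the least energy, per successful escape from $D$, of a random displacement dominated by Gaussian noise of scale $t$. Clearly
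$$rB_2\subset D\quad\Longrightarrow\quad\mathcal E_t(D)\ge r^2. \tag{1}$$

**Theorem 1.**

(a) *Let $U$ be any threat model. If $\mathbb E\max_{f\in\mathcal F}\operatorname{acc}_U(f)\ge(1+\alpha)/2$ with $\alpha\ge1/n$, then*
$$\operatorname{size}(\mathcal F)\ \ge\ \frac{\alpha n}{4}\,\mathcal E_2(D)-\frac d2 .$$

(b) *Let $U$ be a union of $K$ nonempty closed convex sets. Let $\rho=12\sqrt{\ln(nK)}$ and $0<t<1$, and suppose that $\mathcal E_t(D+\rho B_2)<\infty$. For every integer $0\le m'\le m$ there is a model with*
$$\operatorname{size}(\mathcal F)\ \le\ m'\left[\Big(1+\frac1n\Big)\frac{\mathcal E_t(D+\rho B_2)}{2(1-t^2)}+4\right]$$
*that, with probability at least $1-n^{-2}$, contains a classifier robust at all negative samples and at the first $m'$ positive samples.*

**Remark 1.** Scaling gives $\mathcal E_{\lambda t}(\lambda D)=\lambda^2\mathcal E_t(D)$. Take $t=2/3$ and $m'=m$. The least size that fits $U$ with probability at least $1-n^{-2}$ then lies between
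$$(1-2n^{-2})\frac n4\,\mathcal E_2(D)-\frac d2\qquad\text{and}\qquad\frac{n+1}{20}\,\mathcal E_2(3D+3\rho B_2)+2n .$$
So the same functional appears on both sides, after a dilation by three and a margin $\rho$. When $\mathcal E_t(D+\rho B_2)\sim\mathcal E_2(D)\gg1+d/n$ for some $t\to0$, the leading constants also agree. Since the players are arbitrary, whitening extends the theorem to any nonsingular common covariance.

### 4.2. Exact thresholds

Let $U=\epsilon_1B_1\cup\epsilon_2B_2\cup\epsilon_\infty B_\infty$, where budgets may be zero, and put
$$R^2=\max\{\epsilon_1\epsilon_\infty,\ \epsilon_2^2,\ \epsilon_1^2/d\}.$$
We work in the regime
$$\epsilon_\infty=O(1),\qquad\ln n+\frac dn+|\theta|^2=o(R^2),\qquad R^2=o(d). \tag{2}$$

**Theorem 2.** *Under (2), the threshold of $U$ is $nR^2$. Moreover, for fixed $\beta\in[0,1]$, every model of size at most $(\beta+o(1))nR^2$ satisfies*
$$\mathbb E\max_{f\in\mathcal F}\operatorname{acc}_U(f)\le\frac{1+\beta}2+o(1),$$
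*and some model of this size attains the bound.*

**Remark 2.** Take $n=d$, $|\theta|=O(1)$, $\epsilon_1=\sqrt d$ and $\epsilon_2=\epsilon_\infty=1$. By Theorem 1(b) and Lemma 5, each player alone can be fitted with at most $(\ln n)^2$ nats per sample. Together they need $(1+o(1))\sqrt d$. In contrast, the $\ell_2$ budget can be raised to $d^{1/4}$ without changing the threshold. So the $\ell_1$ and $\ell_\infty$ players compete, while the $\ell_2$ player joins them at no leading-order cost.

**Remark 3.** Up to a constant, the lower bound extends beyond Gaussian noise. Suppose $\theta=0$ and the noise law $\nu$ satisfies $W_2(\mu,\nu)^2\le2c\,\mathrm{KL}(\mu\|\nu)$ for all $\mu$. Then expected accuracy $(1+\alpha)/2$ requires size at least $\alpha nR^2/(2c)$. See Appendix B.2.

In Theorem 2 the most expensive pair of players sets the threshold. This fails for general norms.

**Theorem 3.** *Fix $K\ge2$. Let $\theta=0$, let $\binom K2$ divide $d$, and suppose that $\ln n+d/n=o(r^2)$ and $r^2=o(d)$. There are norm balls $U_1,\dots,U_K$ such that each has threshold $nr^2$, and the union of any $j\ge2$ of them has threshold $\binom j2nr^2$.*

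**Remark 4.** This growth is the largest possible. If $f_{kl}=f_{lk}$ fits $U_k\cup U_l$ for each pair, then $\max_k\min_{l\ne k}f_{kl}$ fits $U$. Hence the sum of the sizes for all pairs always suffices.

### 4.3. Small models force player domination

We now keep only the $\ell_1$ and $\ell_\infty$ players, with utilities $a_1(f)$ and $a_\infty(f)$. For $\beta\ge0$ define
$$\mathcal S_\beta=\Big\{(a,a')\in[0,1]^2:\ \min(a,a')\le\frac\beta2\ \text{ or }\ \max(a,a')\le\frac{1+\beta}2\Big\}.$$

**Theorem 4.** *Assume (2), $\epsilon_2=0$ and $\epsilon_1=o(d\epsilon_\infty)$. Fix $\beta\in[0,1]$, and consider models of size at most $(\beta+o(1))\,n\epsilon_1\epsilon_\infty$.*

(a) *For every such model and every fixed $\eta>0$, with probability $1-o(1)$ all $f\in\mathcal F$ satisfy $(a_1(f),a_\infty(f))\in\mathcal S_{\beta+\eta}$.*

(b) *There is such a model that, with probability $1-o(1)$, attains or exceeds each of the following pairs up to $o(1)$:*
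$$\Big(1,\frac\beta2\Big),\qquad\Big(\frac\beta2,1\Big),\qquad\Big(\frac{1+\beta}2,\frac{1+\beta}2\Big).$$

For $\beta<1$, the set $\mathcal S_\beta$ is not convex, and these three points form its Pareto front.

At $\beta=0$ the model can fully satisfy either player. However, a classifier that exceeds accuracy $1/2$ against one player by a fixed amount has vanishing accuracy against the other. This is domination in the outcome, whereas [3] defines domination through the updates. No choice of gradient weights or training budgets avoids it. For example, a classifier with 70% robust accuracy against each player needs $\beta\ge0.4$, even if the two guarantees hold on different samples.

## 5. Avoiding player domination via pooled signs

The model in Theorem 1(b) uses a fixed codebook that can be exponentially large. For the three standard players, a simple network loses only a small constant factor.

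Let $w$ be a unit vector with $s$ nonzero entries of equal magnitude. The $\ell_1$ player can change $\langle w,x\rangle$ by $\epsilon_1/\sqrt s$, and the $\ell_\infty$ player can change it by $\epsilon_\infty\sqrt s$. We choose $s$ so that both changes are at most about $R$. We then pool these coordinates, so that each neuron needs only $O(R^2)$ weights.

**Algorithm 1: PooledSign.** The inputs are the training set, the budgets and a slack $\eta>0$.

1. Set $s=\min\{d,\lfloor R^2/\epsilon_\infty^2\rfloor\}$, with $s=d$ if $\epsilon_\infty=0$. Set $k=\lceil2\pi(1+\eta)^2R^2\rceil$ and $q=\lfloor s/k\rfloor$.
2. Fix $k$ disjoint blocks of $q$ coordinates. Let $Mx\in\mathbb R^k$ be the vector of block sums of $x$, divided by $\sqrt q$.
3. For each positive sample, store $\sigma_i=\operatorname{sign}(MX_i)\in\{\pm1\}^k$.
4. Return
$$f(x)=\operatorname{sign}\left(\sum_{i=1}^m\operatorname{ReLU}\Big(\frac{\langle\sigma_i,Mx\rangle}{\sqrt k}-(1+\eta)R\Big)-1\right).$$

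**Theorem 5.** *Assume (2) and $\epsilon_\infty=o(1)$, and fix $\eta>0$. PooledSign takes $O(nd)$ arithmetic operations and has $(\pi(1+\eta)^2+o(1))\,nR^2$ trainable weights, all binary. With probability $1-o(1)$ it returns $f$ with $\operatorname{acc}_U(f)=1$.*

For small $\eta$, its size exceeds the threshold by a factor close to $\pi\ln2\approx2.18$.

## 6. Conclusion

For Gaussian training data, the escape energy bounds from both sides the model size needed against a union of convex adversaries. In regime (2) it gives the exact threshold for the three standard adversaries. The $\ell_1$ and $\ell_\infty$ budgets enter through their product, and well below the threshold a model cannot usefully serve both players.

The results concern training accuracy and finite-precision models. They do not address test accuracy or weights of unlimited precision. We also leave the leading constant open when $R^2$ is proportional to $d$.

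## Appendix A. Additional lemmas

Write $H(\mu)=\mathrm{KL}(\mu\|\gamma)$, and let $W_2$ be the quadratic Wasserstein distance. We use the following standard concentration bound [19]. If $\nu$ has a log-concave density with respect to $\gamma$ and $\varphi$ is 1-Lipschitz, then
$$\nu\Big(\varphi-\int\varphi\,d\nu\ge u\Big)\le e^{-u^2/2}\qquad(u\ge0). \tag{3}$$

**Lemma 1.** *If $\mu,\nu$ have finite second moments and means $b,b'$, then*
$$W_2(\mu,\nu)^2\le2H(\mu)+2H(\nu)-2\langle b,b'\rangle .$$

*Proof.* Fathi [16] proves $W_2(\mu,\nu)^2\le2H(\mu)+2H(\nu)$ when one of the measures is centered. Apply this to the centered translates $\bar\mu,\bar\nu$. Then use $H(\bar\mu)=H(\mu)-|b|^2/2$, the same identity for $\nu$, and $W_2(\mu,\nu)^2=W_2(\bar\mu,\bar\nu)^2+|b-b'|^2$. ∎

**Lemma 2** ([17, Proposition 3.3], Gaussian case). *Let $V$ take finitely many values $v_j$ with probabilities $p_j>0$, and suppose $V\preceq tG$ with $0<t<1$. There are affine functions $L_j$ such that, with*
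$$\psi=\ln\sum_jp_je^{L_j},\qquad g_j=e^{L_j-\psi},$$
*each $\nu_j=g_j\gamma$ is a probability measure with mean $v_j$.*

Note that $\sum_jp_jg_j=1$. Since $\psi$ is convex, (3) applies to each $\nu_j$. The next lemma bounds the information in this decomposition of $\gamma$.

**Lemma 3.** *In Lemma 2,*
$$\sum_jp_jH(\nu_j)\le\frac{\mathbb E|V|^2}{2(1-t^2)} .$$

*Proof.* Since $\nu_j$ has mean $v_j$ and $\sum_jp_j\nu_j=\gamma$,
$$\sum_jp_jH(\nu_j)=\sum_jp_jL_j(v_j)-\mathbb E\psi(G). \tag{4}$$
Write $V=v_J$ and $Y=V+\sqrt{1-t^2}\,G'$, where $G'$ is an independent standard Gaussian. Adding an independent vector preserves convex order, so $Y\preceq G$. Hence $\mathbb E\psi(G)\ge\mathbb E\psi(Y)$.

For every probability vector $q$, Jensen's inequality gives
$$\psi(y)\ge\sum_jq_jL_j(y)-\mathrm{KL}(q\|p).$$
Take $q$ to be the law of $J$ given $Y=y$, and average over $Y$. Since $\mathbb E[Y\mid J]=v_J$, we get
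$$\mathbb E\psi(Y)\ge\sum_jp_jL_j(v_j)-I(J;Y).$$
So (4) is at most $I(J;Y)$. Finally,
$$I(J;Y)\le\sum_jp_j\,\mathrm{KL}\big(\mathcal N(v_j,(1-t^2)I_d)\,\big\|\,\mathcal N(0,(1-t^2)I_d)\big)=\frac{\mathbb E|V|^2}{2(1-t^2)} .\qquad∎$$

In the last two lemmas, $U=\epsilon_1B_1\cup\epsilon_2B_2\cup\epsilon_\infty B_\infty$.

**Lemma 4.** *We have $\epsilon_1B_1+\epsilon_\infty B_\infty\supset2\sqrt{\epsilon_1\epsilon_\infty}\,B_2$ and $U-U\supset2RB_2$.*

*Proof.* The support function of the sum satisfies
$$\epsilon_1\|w\|_\infty+\epsilon_\infty\|w\|_1\ge2\sqrt{\epsilon_1\epsilon_\infty\|w\|_\infty\|w\|_1}\ge2\sqrt{\epsilon_1\epsilon_\infty}\,|w| .$$
This proves the first inclusion. The set $U-U$ contains this sum, the ball $2\epsilon_2B_2$, and $2\epsilon_1B_1\supset(2\epsilon_1/\sqrt d)B_2$. ∎

**Lemma 5.** *Let $\epsilon_\infty=O(1)$, and let $r\ge R$ satisfy $\ln n+|\theta|^2=o(r^2)$ and $r^2=o(d)$. Put $s=\min\{d,\lfloor r^2/\epsilon_\infty^2\rfloor\}$, with $s=d$ if $\epsilon_\infty=0$.*

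(i) *A unit vector $w$ with $(1-o(1))s$ nonzero entries of equal magnitude satisfies $\sup_{\delta\in U}|\langle w,\delta\rangle|\le(1+o(1))r$.*

(ii) *For some $t\to0$, we have $\mathcal E_t(D+\rho B_2)\le(4+o(1))r^2$.*

*Proof.* (i) Up to a factor $1+o(1)$, the supremum is $\max\{\epsilon_1/\sqrt s,\epsilon_2,\epsilon_\infty\sqrt s\}$. The last two terms are at most $r$, and so is the first if $s=d$. Otherwise $s\sim r^2/\epsilon_\infty^2$, because this ratio tends to infinity. Then $\epsilon_1/\sqrt s\sim\epsilon_1\epsilon_\infty/r\le r$.

(ii) Let $W$ equal $\operatorname{sign}(G)/\sqrt s$ on the $s$ coordinates of $G$ that are largest in absolute value, and zero elsewhere. By symmetry, $\mathbb E[G\mid W]=\kappa W$ with $\kappa=\mathbb E\langle G,W\rangle$. The sum of the $s$ largest absolute values is at least the sum of the maxima over $s$ disjoint blocks of length $\lfloor d/s\rfloor$. Hence
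$$\kappa\ge c\sqrt{s\ln(ed/s)}$$
for an absolute constant $c>0$.

Let $h=\sup_{\delta\in U}|\langle W,\delta\rangle|$, which is deterministic, and put $L=2h+2|\theta|+2\rho$. By (i), $L\le(2+o(1))r$. The vector $V=LW$ lies outside $D+\rho B_2$, since $\langle W,\cdot\rangle\le L-\rho$ on that set. Also $V\preceq tG$ with $t=L/\kappa$, and
$$t^2=O\Big(\frac{r^2}{s\ln(ed/s)}\Big).$$
If $s\ge r\sqrt d$, this is $O(r/\sqrt d)=o(1)$. Otherwise $s<d$, so $r^2/s\sim\epsilon_\infty^2=O(1)$, while $\ln(ed/s)\ge\ln(\sqrt d/r)\to\infty$. In both cases $t\to0$. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 1

**Part (a).** Let $F\in\mathcal F$ maximize the robust accuracy, with ties broken in a fixed order. Since the $G_i$ are independent,
$$\sum_{i=1}^nI(G_i;F)\le I(G_1,\dots,G_n;F)\le\operatorname{size}(\mathcal F).$$
Choose a positive and a negative index uniformly, independently of the data. Let $\mu_F^+$ and $\mu_F^-$ be the conditional laws of their noise vectors given $F$. Convexity of relative entropy gives
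$$\mathbb E\big[H(\mu_F^+)+H(\mu_F^-)\big]\le\frac2n\operatorname{size}(\mathcal F). \tag{5}$$

The means of these laws are $b^\pm=\mathbb E[\bar G_\pm\mid F]$, where $\bar G_\pm$ are the class averages of the noise. Therefore
$$-2\,\mathbb E\langle b^+,b^-\rangle\le\tfrac12\mathbb E|b^+-b^-|^2\le\tfrac12\mathbb E|\bar G_+-\bar G_-|^2=\frac{2d}n .$$
Given $F$, draw $(Z,Z')$ from an optimal coupling of $\mu_F^+$ and $\mu_F^-$, and put $V=Z-Z'$. By Lemma 1,
$$\mathbb E|V|^2\le\frac4n\operatorname{size}(\mathcal F)+\frac{2d}n. \tag{6}$$

Unconditionally, $Z$ and $Z'$ are each standard Gaussian. For convex $\varphi$ we have $\varphi(V)\le\frac12\varphi(2Z)+\frac12\varphi(-2Z')$. Thus $V\preceq2G$.

Consider the events that $F=+1$ on $\theta+Z+U$ and that $F=-1$ on $-\theta+Z'+U$. Their probabilities sum to $2\,\mathbb E\operatorname{acc}_U(F)\ge1+\alpha$, so both occur with probability at least $\alpha$. In that case the two sets are disjoint, which means $V\notin D$. Hence $\mathbb E|V|^2\ge\alpha\,\mathcal E_2(D)$, and (6) proves (a).

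**Part (b).** Put $\lambda=\sqrt{\ln(nK)}$, so that $\rho=12\lambda$, and put
$$h=\frac{\mathcal E_t(D+\rho B_2)}{2(1-t^2)}+1 .$$

*Step 1: discretization.* Take $V_0$ nearly attaining $\mathcal E_t(D+\rho B_2)$. Partition a large ball into finitely many cells of diameter at most $\lambda$, and use its exterior as one more cell. Let $V$ be the conditional expectation of $V_0$ given its cell. Then $V\preceq tG$ and $\mathbb E|V|^2\le\mathbb E|V_0|^2$.

Apply Lemma 2 to $V$. Call an index $j$ *good* if $\operatorname{dist}(v_j,D)\ge11\lambda$, and let $p_*$ be the total probability of the good indices. The index is good whenever $V_0$ lies in the ball and outside $D+\rho B_2$. Taking $V_0$ close enough to optimal and the ball large enough, Lemma 3 gives
$$p_*\ge\frac1{2n},\qquad\frac1{p_*}\sum_jp_jH(\nu_j)\le h. \tag{7}$$

*Step 2: linear tests.* Fix a good $j$ and players $k,l$. Separating $v_j$ from the convex set $D_{kl}$ gives a unit vector $w_{jkl}$ and a number $c_{jkl}$ such that
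$$\begin{aligned}
\langle w_{jkl},\,\theta+v_j+\delta\rangle&\ge c_{jkl}+11\lambda&&\text{for all }\delta\in U_k,\\
\langle w_{jkl},\,-\theta+\delta'\rangle&\le c_{jkl}&&\text{for all }\delta'\in U_l .
\end{aligned} \tag{8}$$
Define a 1-Lipschitz score and a region by
$$s_j(x)=\min_{k,l}\langle w_{jkl},x-v_j\rangle,\qquad A_j=\bigcup_k\bigcap_l\{z:\langle w_{jkl},z\rangle>c_{jkl}+3\lambda\}.$$
By (8),
$$\begin{aligned}
s_j(x)>-8\lambda\quad&\Longrightarrow\quad\theta+x+U\subset A_j,\\
\max_{k,l}\langle w_{jkl},x'\rangle\le3\lambda\quad&\Longrightarrow\quad(-\theta+x'+U)\cap A_j=\emptyset .
\end{aligned} \tag{9}$$
Indeed, a positive point attacked by player $k$ passes test $(k,l)$ for every $l$. A negative point attacked by player $l$ fails test $(k,l)$ for every $k$.

*Step 3: a codebook that serves some points.* Draw $J\sim p$ and then $X\sim\nu_J$. The negative part of $\ln g_j$ has $\nu_j$-expectation at most $1/e$. By (7) and the nonnegativity of each $H(\nu_j)$,
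$$\mathbb E\big[(\ln g_J(X))_+\mid J\text{ good}\big]\le h+1 .$$
Put $N=\exp\big((1+1/n)(h+1)\big)$. Markov's inequality gives
$$\mathbb P\big(g_J(X)\le N\mid J\text{ good}\big)\ge\frac1{n+1}.$$
By (3), every good $j$ satisfies
$$\nu_j(s_j<-2\lambda)\le K^2e^{-2\lambda^2}=n^{-2}\le\frac1{2(n+1)} .$$

Say that $j$ *serves* $x$ if $j$ is good, $g_j(x)\le N$ and $s_j(x)\ge-2\lambda$. Define
$$u(x)=\sum_{j\text{ serves }x}p_jg_j(x)\in[0,1].$$
The preceding bounds show that
$$\int u\,d\gamma=\mathbb P(J\text{ serves }X)\ge\frac1{4n(n+1)} .$$
An index drawn from $p$ serves a fixed $x$ with probability at least $u(x)/N$. Among $\lceil N\rceil$ independent indices, one serves $x$ with probability at least $1-e^{-u(x)}\ge u(x)/2$. So there is a fixed set $\mathcal C$ of at most $\lceil N\rceil$ good indices that serves a set of Gaussian measure at least $1/(8n(n+1))\ge n^{-4}$.

*Step 4: extension to almost all points.* The function $S=\max_{j\in\mathcal C}s_j$ is 1-Lipschitz, and
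$$\gamma(S\ge-2\lambda)\ge n^{-4}\ge e^{-4\lambda^2}.$$
By (3), $\int S\,d\gamma\ge-2\lambda-\sqrt8\,\lambda>-5\lambda$. Applying (3) to $-S$ now gives
$$\gamma(S\le-8\lambda)\le e^{-9\lambda^2/2}.$$

*Step 5: the model.* Let $\mathcal F$ consist of the classifiers that equal $+1$ exactly on $A_{j_1}\cup\dots\cup A_{j_{m'}}$, for some $j_1,\dots,j_{m'}\in\mathcal C$. Its size is at most $m'\ln(2N)$, which is within the claimed bound.

For $i\le m'$, choose $j_i\in\mathcal C$ to maximize $s_j(G_i)$. This choice is independent of the negative samples. By a union bound, the hypotheses of (9) hold for all these indices and all negative samples, except with probability at most
$$(m+m^2K^2)\,e^{-9\lambda^2/2}\le n^{-2}.$$
The resulting classifier is robust at all the required samples. ∎

### B.2. Proof of Theorem 2 and Remark 3

By Lemma 4, $D\supset2(R-|\theta|)B_2$. So (1) gives $\mathcal E_2(D)\ge(4-o(1))R^2$. Since $d=o(nR^2)$, Theorem 1(a) yields
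$$2\,\mathbb E\max_{f\in\mathcal F}\operatorname{acc}_U(f)-1\le(1+o(1))\frac{\operatorname{size}(\mathcal F)}{nR^2}+o(1).$$
This proves the lower bound on the threshold and the upper bound on accuracy.

Conversely, Lemma 5 with $r=R$ makes the bracket in Theorem 1(b) at most $(2+o(1))R^2$. Taking $m'=\lfloor\beta m\rfloor$ gives size at most $(\beta+o(1))nR^2$. With probability $1-o(1)$, the accuracy is at least $(m+m')/n$, which tends to $(1+\beta)/2$. For $\beta=1$ the model fits $U$.

For Remark 3, repeat the proof of Theorem 1(a) with entropies taken relative to $\nu$. Inequality (5) is unchanged. In place of Lemma 1, the triangle inequality gives
$$W_2(\mu^+,\mu^-)^2\le4c\,\big[\mathrm{KL}(\mu^+\|\nu)+\mathrm{KL}(\mu^-\|\nu)\big].$$
Hence $4\alpha R^2\le\mathbb E|V|^2\le8c\operatorname{size}(\mathcal F)/n$. ∎

### B.3. Proof of Theorem 3

Split the coordinates into blocks of length $d_0=d/\binom K2$, indexed by the two-element sets $e\subset\{1,\dots,K\}$. Write $\delta_e$ for block $e$ of $\delta$, and define
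$$U_k=\{\delta:\ |\delta_e|\le r\text{ if }k\in e,\quad|\delta_e|\le2Kr\text{ if }k\notin e\}.$$
Consider a set $T$ of $j\ge2$ players, with conflict set $D$.

If $|z|^2\le4r^2\binom j2$, then $|z_e|\le2r$ for some $e=\{k,l\}\subset T$, and every block of $z$ has norm at most $2Kr$. So $z\in U_l-U_k$. By (1), $\mathcal E_2(D)\ge4r^2\binom j2$.

Conversely, every $z\in D$ has $|z_e|\le2r$ for some $e\subset T$. Let $V$ equal $(2r+2\rho)\operatorname{sign}(G)/\sqrt{d_0}$ on the blocks $e\subset T$, and zero elsewhere. Then $V\notin D+\rho B_2$ and $|V|^2=(4+o(1))r^2\binom j2$. Conditioning $G$ on these signs shows that $V\preceq tG$ with
$$t=\sqrt{\pi/2}\;\frac{2r+2\rho}{\sqrt{d_0}}\to0 .$$
Theorem 1 now gives the threshold $\binom j2nr^2$.

For a single player $k$, we have $D\supset2rB_2$. The same construction on one block containing $k$ gives the threshold $nr^2$. ∎

### B.4. Proof of Theorem 4

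Under the assumptions, $R^2=\epsilon_1\epsilon_\infty$ for large $n$.

**Part (a).** Fix $\xi=\eta/18$.

*Step 1: conditioning on a pattern.* Let $\Omega$ be the event that the matrix with rows $G_i$ has operator norm at most $\sqrt d+2\sqrt n$. Its expected norm is at most $\sqrt d+\sqrt n$ by Gordon's inequality. So (3) gives $\mathbb P(\Omega)\ge1-e^{-n/2}$.

The *pattern* of $f$ records, for each sample, the set of players against which $f$ is robust there. There are $4^n$ patterns. For a classifier $f$ and a pattern $T$, let $E_{f,T}$ be the event that $\Omega$ holds and $f$ has pattern $T$. The events of probability less than $e^{-\operatorname{size}(\mathcal F)-2n}$ have total probability at most $4^ne^{-2n}=o(1)$. It therefore suffices to prove the conclusion for each pair $(f,T)$ with
$$\mathbb P(E_{f,T})\ge e^{-\operatorname{size}(\mathcal F)-2n}.$$

Fix such a pair, and let $\mu_i$ be the law of $G_i$ given $E_{f,T}$. Relative entropy with respect to a product measure is superadditive, so
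$$\sum_iH(\mu_i)\le\ln\frac1{\mathbb P(E_{f,T})}\le\operatorname{size}(\mathcal F)+2n. \tag{10}$$

*Step 2: the cost of a conflict.* Let $S_1^\pm$ and $S_\infty^\pm$ be the sets of samples of each label that $T$ marks as robust against each player. Form the bipartite graph with edge set
$$(S_1^+\times S_\infty^-)\ \cup\ (S_\infty^+\times S_1^-).$$
If $(i,j)$ is an edge, Lemma 4 shows that $\mu_i$ and $\mu_j$ are concentrated on sets at distance at least $2R-2|\theta|$. By Lemma 1, with $b_i$ the mean of $\mu_i$,
$$2(R-|\theta|)^2\le H(\mu_i)+H(\mu_j)-\langle b_i,b_j\rangle. \tag{11}$$

Divide the samples into at most eight groups according to label and entry of $T$. Between two groups, either all edges are present or none are. Call a group *large* if it has at least $\xi n$ samples, and let $h_P$ be the average of $H(\mu_i)$ over a group $P$.

On $\Omega$, the average of $G_i$ over a large group has norm at most $(\sqrt d+2\sqrt n)/\sqrt{\xi n}$. The same bound therefore holds for the average of $b_i$. Averaging (11) over adjacent large groups $P,Q$ gives
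$$h_P+h_Q\ \ge\ \tau:=2(R-|\theta|)^2-\frac{(\sqrt d+2\sqrt n)^2}{\xi n}=(2-o(1))R^2. \tag{12}$$

*Step 3: a small vertex cover.* Draw $u$ uniformly from $(0,1)$. Select every group that is not large, every large positive group with $h_P\ge u\tau$, and every large negative group with $h_Q\ge(1-u)\tau$. By (12), the selected samples cover all edges.

A large group $P$ is selected with probability at most $h_P/\tau$. By (10), some $u$ gives a cover $C$ with
$$\#C\le\frac{\operatorname{size}(\mathcal F)+2n}{\tau}+8\xi n\le\Big(\frac\beta2+9\xi\Big)n=\frac{\beta+\eta}2\,n$$
for all large $n$.

A vertex cover of a complete bipartite graph contains one of its sides. So $C$ contains one of
$$S_1^+\cup S_1^-,\qquad S_\infty^+\cup S_\infty^-,\qquad S_1^+\cup S_\infty^+,\qquad S_1^-\cup S_\infty^- .$$
In the first two cases, one of the accuracies is at most $(\beta+\eta)/2$. In the last two cases, both are at most $1/2+(\beta+\eta)/2$. This proves (a).

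**Part (b).** The proof of Theorem 2 gives a model of size at most $(\beta+o(1))nR^2$ with the following property. With probability $1-o(1)$, it contains a classifier $f_0$ that is robust against both players at all negative samples and at $\lfloor\beta m\rfloor$ positive samples. This attains the third pair.

Since $\epsilon_1^2/d=o(R^2)$, we can choose $r$ with
$$\ln n+|\theta|^2+\epsilon_1^2/d=o(r^2),\qquad r=o(R).$$
Apply Lemma 5 and Theorem 1(b) to each player alone, with the other budgets set to zero. This gives models of size $o(nR^2)$ that, with probability $1-o(1)$, contain $f_1$ and $f_\infty$ with $a_1(f_1)=a_\infty(f_\infty)=1$.

The classifier $\max(f_0,f_1)$ is $\ell_1$-robust at every sample. It is also $\ell_\infty$-robust at $\lfloor\beta m\rfloor$ positive samples. So it attains the first pair, and $\max(f_0,f_\infty)$ attains the second. The set of all classifiers of these three forms has size at most $(\beta+o(1))nR^2$. ∎

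### B.5. Proof of Theorem 5

Since $\epsilon_\infty\to0$ and $R^2=o(d)$, we have $s/k\to\infty$. So $kq=(1-o(1))s$. Each $w_i=M^\top\sigma_i/\sqrt k$ is a unit vector with $kq$ nonzero entries of equal magnitude. By Lemma 5(i),
$$\sup_{\delta\in U}|\langle w_i,\delta\rangle|\le(1+o(1))R .$$

The rows of $M$ are orthonormal. Hence $x\mapsto\|Mx\|_1/\sqrt k$ is 1-Lipschitz, with Gaussian mean $\sqrt{2k/\pi}\ge2(1+\eta)R$. Also, $w_i$ is independent of the negative samples. By (3) and a union bound, with probability $1-o(1)$ every positive $i$ and negative $j$ satisfy
$$\langle w_i,X_i\rangle=\frac{\|MX_i\|_1}{\sqrt k}\ge2(1+\eta)R-|\theta|-3\sqrt{\ln n},\qquad\langle w_i,X_j\rangle\le|\theta|+3\sqrt{\ln n}.$$

On $X_i+U$, neuron $i$ therefore outputs at least $\eta R-o(R)$, which exceeds $1$ for large $n$. On $X_j+U$, every neuron has input at most $-\eta R+o(R)$ and outputs zero. Thus $f$ is robust at every sample.

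The network stores $mk=(\pi(1+\eta)^2+o(1))nR^2$ signs, and computing them takes one pass over the data. ∎
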